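\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hK}{\hat K}

\begin{document}

\title{Exact solution of Langevin dynamics for extensive-rank positive semi-definite matrix denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the Langevin dynamics of extensive-rank positive semi-definite matrix denoising at every temperature. The mean of the estimator, its spectrum and its error are given by a backward Riccati equation and a forward linear equation, coupled through two scalar functions. The solution is accurate to order $1/n$ for any bounded data matrix and initial condition. It has a conserved quantity and a hidden convexity, from which we obtain the exact rate of relaxation in terms of a gap equation of BCS type. For the Bayes-optimal sampler, the relaxation time diverges with exponent $3/2$ as the signal-to-noise ratio increases to the value where the spectrum of the data splits. At low temperature $T$, it is of order $T^{-1/2}$ above a critical rank and exponential in $1/T$ below it.
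\end{abstract}

\section{Introduction}

Gradient methods on a factor $X$ are a standard way to estimate a positive semi-definite matrix. When the rank is proportional to the dimension, no finite set of overlaps describes them, and exact solutions are rare. Bodin and Macris \cite{BM} computed the learning curve of noiseless gradient flow in this regime. That flow looks for the mode of the posterior. The Bayes-optimal estimator is the mean of the posterior, and its natural dynamics is gradient flow with thermal noise. The noise destroys the closed formula on which the noiseless analysis rests.

We work with the model of \cite{BM}. The data are
\begin{equation}\label{model}
Y=Z^*+\lambda^{-1/2}\xi,\qquad Z^*=X^*X^{*\top},
\end{equation}
where $X^*\in\mathbb R^{n\times d}$ has i.i.d.\ $\mathcal N(0,\frac1n)$ entries and $\xi$ is an independent GOE matrix with off-diagonal variance $\frac1n$. The estimator is $Z_t=X_tX_t^\top$ with $X_t\in\mathbb R^{n\times m}$, and $d/n\to\phi>0$, $m/n\to\psi>0$. For a regularization $\mu$ and a temperature $T\ge0$, put $H=Y-\mu I$ and
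\begin{equation}\label{sde}
\dd X_t=(H-X_tX_t^\top)X_t\,\dd t+\sqrt{2T/n}\,\dd W_t ,
\end{equation}
where $W$ is a standard matrix Brownian motion. For $T>0$ the invariant (Gibbs) law is proportional to
\[
\exp\Big(-\frac nT\Big[\frac14\|Y-XX^\top\|_F^2+\frac\mu2\|X\|_F^2\Big]\Big).
\]
It is the posterior when $m=d$ and $T=\mu=1/\lambda$. The flow of \cite{BM} is the case $T=0$.

{\bf Summary of main contributions}:
\begin{itemize}
\item We reduce \eqref{sde} to deterministic equations with two self-consistent scalar functions, up to an error $O(1/n)$ (Result 1). This gives the whole learning curve at any temperature (Result 2).
\item We prove exponential relaxation from every initial condition at an explicit rate, with a matching lower bound when the spectrum is an interval reaching below the parameter $\alpha$ defined later (Results 3 and 4).
\item We deduce a critical slowing down of the Bayes-optimal sampler (Result 5) and a dynamical transition in the rank at low temperature (Result 6).
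\end{itemize}

The starting point is that $\log\det(I+VZ_t)$, as a function of an auxiliary matrix $V$, satisfies a Hamilton--Jacobi equation up to small terms. We follow it along characteristics, a method used for other matrix diffusions in \cite{SW,DHK}. For long times we adapt the monotonicity argument of mean-field games \cite{LL,CLLP}. Our characteristics are an imaginary-time version of the classical spin equations of the Jaynes--Cummings--Gaudin model \cite{Gaudin,YKA}, and the conserved quantity we use is modelled on Gaudin's invariants.

{\bf Brief review of literature}:
At $T=0$, \eqref{sde} is Oja's flow and has a closed form \cite{YHM,Tarmoun}. The average of this form in \cite{BM} uses linear pencils and assumes concentration. Martin, Biroli and Bach \cite{MBB} derive non-rigorous dynamical mean-field equations for gradient flow and Langevin dynamics in the more general setting of quadratic networks. Their equations still contain matrix-valued processes, and their long-time analysis at $T>0$ assumes equilibration.

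At rank one, Langevin dynamics is well understood \cite{LSS,GGY,CGS}. Riccati diffusions in fixed dimension are studied in \cite{BDM}. For a double-well matrix potential without an external matrix, the eigenvalues evolve autonomously and convergence is proved in \cite{DGM}. In \eqref{sde} they do not, because $Z_t$ and $H$ do not commute. We know of no earlier closed description, or exact relaxation rate, at extensive rank and $T>0$.

On the static side, the optimal denoiser and its error are given in \cite{BABP,MKMZ,PBM}, and a complex version of the Gibbs law is solved in \cite{LSZ}. Equilibrium formulas appear below only as a by-product.

\section{Results}

\subsection{Preliminaries}

We write $\tr=\frac1n\Tr$ and $\|\cdot\|$ for the operator norm. A scalar in a matrix equation stands for a multiple of the identity, and a dot is a derivative in the time $\tau$.

Fix a horizon $t$ and a parameter $v\ge0$. The unknowns are continuous functions $a,s:[0,t]\to[0,\infty)$. They determine symmetric matrices $V_\tau,K_\tau$ through
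\begin{align}
-\dot V&=2+2(H-Ts)V-2TaV^2,\qquad V_t=v,\label{V}\\
\dot K&=BK+KB+2Ta,\label{K}
\end{align}
where $B=H-Ts-2TaV$. The self-consistency conditions are
\begin{equation}\label{as}
a=\psi-\tr(VK),\qquad s=\tr(V-VKV).
\end{equation}
Note that $V$ and $B$ are functions of $H$. We use two versions of these equations.
\begin{itemize}
\item The \emph{matrix system} has $\psi=m/n$ and $K_0=Z_0(1+V_0Z_0)^{-1}$.
\item The \emph{scalar system} is attached to a compactly supported law $\rho$. The matrix $H$ becomes a real variable $h$, $K$ becomes a function $k(h)$, and $\tr$ becomes the average $\av\cdot$ under $\rho$. The initial condition is $k_0=a_0/(1+a_0V_0)$, where $a_0$ is the value of $a$ at $\tau=0$.
\end{itemize}

We use the following standard facts about \eqref{model} \cite{MS,Biane}. Almost surely $\|Z^*\|$ and $\|H\|$ stay bounded, and for continuous $f$,
\[
\tr f(H)\to\int f\,\dd\rho_P,\qquad \tfrac1d\Tr Z^*f(H)\to\int f\,\dd\rho_Q .
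\]
The law $\rho_P$ has a continuous density. Its transform $g(z)=\int(z-h)^{-1}\dd\rho_P(h)$ solves the cubic equation
\begin{equation}\label{cubic}
z=\zeta(g):=\frac1g+\frac g\lambda+\frac\phi{1-g}-\mu ,
\end{equation}
and the transform of $\rho_Q$ is $g/(1-g)$. These are the two laws of \cite{BM}.

\subsection{Main results}

\textbf{(Result 1)} \emph{Let $H$ and $X_0$ be deterministic, with $\|H\|$, $\tr Z_0$, $m/n$, $T$, $t$, $v$ at most $\Lambda$. The matrix system has a unique solution. For every symmetric $A$ with $\|A\|\le1$,}
\begin{equation}
\Big\|\tr A\big[Z_t(1+vZ_t)^{-1}-K_t\big]\Big\|_{L^2}\le\frac{C(\Lambda)}n .
\end{equation}

For $v=0$ this says that $\EE Z_t-K_t$ has bounded nuclear norm. Varying $v$ gives the Stieltjes transform of the spectrum of $Z_t$.

\textbf{(Result 2)} \emph{The scalar system has a unique solution. Let $k_t^{(v)}$ be its terminal value for $\rho=\rho_P$, and put}
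\begin{equation}
q_t=\int k_t^{(0)}\dd\rho_Q,\quad
p_t=-\frac1\phi\,\partial_v\Big|_{0+}\int k_t^{(v)}\dd\rho_P .
\end{equation}
\emph{In the model \eqref{model}, let $X_0$ have independent $\mathcal N(0,\frac1n)$ entries. Then, in probability,}
\begin{align*}
\tfrac1d\|Z^*-Z_t\|_F^2&\to1+\phi-2q_t+p_t,\\
\tfrac1d\|Z^*-\EE[Z_t|Y]\|_F^2&\to1+\phi-2q_t+\tfrac1\phi\av{(k_t^{(0)})^2}.
\end{align*}

The first line is the error of one run, and the second is the error of the average of many runs.

For long times, let $T>0$. Given $\alpha\in\mathbb R$ and $\Delta>0$, put $E(h)=\sqrt{(h-\alpha)^2+\Delta^2}$. The \emph{gap equations} are
\begin{equation}\label{gap}
\alpha=T\Big\langle\frac1E\Big\rangle,\qquad
\frac{\Delta^2}{4T}=\psi-\frac12\Big\langle1+\frac{h-\alpha}E\Big\rangle .
\end{equation}
They have at most one solution. For $\rho=\rho_P$ they have one for every $\psi$, with at most two exceptions (Sec.~\ref{sec:gap}). Given a solution, define
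\begin{align}
u(h)&=\frac{h+E(h)}2+\frac T2\int\frac{E(h)-E(h')}{h-h'}\,\frac{\dd\rho(h')}{E(h')},\label{u}\\
D(z)&=1+T\int\frac{\dd\rho(h)}{(z-h)E(h)} .\label{D}
\end{align}
Let $\Sigma$ be the union of $\supp\rho$ and the real zeros of $D$ outside $\supp\rho$, and set
\begin{equation}
\gamma=2\dist(\alpha+i\Delta,\Sigma)\ \ge\ 2\Delta .
\end{equation}

\textbf{(Result 3)} \emph{Let $v=0$ and $t\ge1$. In the matrix system, let $\rho$ be the empirical spectral law of $H$. If \eqref{gap} has a solution, then}
\begin{equation}
\|K_t-u(H)\|\le Ct^4e^{-\gamma t}.
\end{equation}
\emph{In the scalar system the same bound holds for $\sup_{\supp\rho}|k_t-u|$. The constant depends only on $T$, upper bounds on $\psi$ and $\max_{\supp\rho}|h|$, and a lower bound on $\Delta$. It does not depend on $n$ or $X_0$.}

To state that this rate is sharp, let $Z_{\rm eq}$ be the mean of $XX^\top$ under the Gibbs law. For Gaussian $X_0$ as in Result 2, put
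\[
\mathsf d_n(t)^2=\EE\big[\tr\big(\EE[Z_t|Y,X_0]-Z_{\rm eq}\big)^2\,\big|\,Y\big].
\]

\textbf{(Result 4)} \emph{Suppose \eqref{gap} has a solution for $\rho_P$. Almost surely $\tr(Z_{\rm eq}-u(H))^2\to0$. There are $c,C>0$ such that for each $t\ge1$, almost surely,}
\[
c\av{e^{-2tE}}\le\liminf_n\mathsf d_n(t)\le\limsup_n\mathsf d_n(t)\le Ct^4e^{-\gamma t}.
\]

The lower bound has exponent $2\dist(\alpha+i\Delta,\supp\rho_P)$. When this equals $\gamma$, we call $\gamma$ the \emph{exact relaxation rate}. This happens if $\supp\rho_P=[h_-,h_+]$ and $\alpha\ge h_-$, because $D>0$ to the right of $h_+$.

\subsection{Discussions}

\textbf{Zero temperature:} For $T=v=0$ we get $V_0=(e^{2ht}-1)/h$ and
\[
k_t(h)=\frac h{1-e^{-2ht}+he^{-2ht}/a_0}.
\]
With $\tilde q_t=1/a_0$, this formula and \eqref{as} at $\tau=0$ are the equations of \cite{BM}. At positive temperature their single number $\tilde q_t$ is replaced by the two functions $a$ and $s$.

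\textbf{The Bayes-optimal sampler:} Put $\kappa=\phi^{1/3}$. Let $\lambda_c=(1-\kappa)^{-3}$ if $\phi<1$, and $\lambda_c=\infty$ otherwise.

\textbf{(Result 5)} \emph{Let $\psi=\phi$, $T=\mu=1/\lambda$ and $\lambda<\lambda_c$. The map $\zeta$ in \eqref{cubic} has exactly two non-real critical values $\alpha\pm i\Delta$, and they solve \eqref{gap}. The exact relaxation rate is $\gamma=2\dist(\alpha+i\Delta,\supp\rho_P)$. If $\phi<1$, then as $\lambda\uparrow\lambda_c$,}
\begin{equation}\label{crit}
\gamma\sim\frac43\sqrt{\frac{\kappa}{3(1-\kappa)^5}}\,\Big(\frac1\lambda-\frac1{\lambda_c}\Big)^{3/2}.
\end{equation}

At $\lambda_c$ the spectrum of $Y$ splits into two intervals, and $\lambda_c$ tends to the rank-one threshold $1$ as $\phi\to0$. Pourkamali, Barbier and Macris \cite{PBM} looked numerically for a transition at this point and saw none in the low-order derivatives of the optimal error. Result 5 shows that the dynamics is singular there. The proof also gives
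\[
u(h)=h+\tfrac1\lambda-\tfrac2\lambda\operatorname{Re}g(h+i0)
\]
on the support, which is the denoiser of \cite{BABP}.

\textbf{Low temperature:} Now fix $\lambda$, $\mu$ and $\psi<1$. Suppose the density of $\rho_P$ is positive exactly on an interval $(h_-,h_+)$ containing $0$. Let $\psi_c=\rho_P((0,\infty))$, and define $h_F$ by $\rho_P((h_F,\infty))=\psi$.

\textbf{(Result 6)} \emph{If $\psi\neq\psi_c$ and $T$ is small, the exact relaxation rate is $\gamma=2\Delta$. As $T\to0$,}
\begin{align*}
\gamma&\sim4\sqrt{T(\psi-\psi_c)}&&\text{if }\psi>\psi_c,\\
T\log\gamma&\to-\frac{h_F}{2\rho_P(h_F)}&&\text{if }\psi<\psi_c .
\end{align*}

The second case is the under-parameterized regime of \cite{BM}. The relaxation time there obeys an Arrhenius law, although the objective has no spurious local minima. The exponent comes from the density of nearly degenerate eigenvalues at $h_F$, as it does for the BCS gap.

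\section{Proofs}

\subsection{Tracking the resolvent}

Put $\hK_\tau=Z_\tau(1+V_\tau Z_\tau)^{-1}$. For a deterministic path $K_\tau$, put
\[
\mathsf e(\tau)=\sup_{A=A^\top,\ \|A\|\le1}\|\tr A(\hK_\tau-K_\tau)\|_{L^2},
\]
where the supremum is over deterministic $A$.

\textbf{Lemma 1.} \emph{Let $\|H\|,m/n,T,t,v\le\Lambda$, and let $a,s:[0,t]\to[0,\Lambda]$ be continuous. Let $V,K$ solve \eqref{V}--\eqref{K} with any deterministic symmetric $K_0$. Let $X_0$ be independent of $W$, with $\|(\tr Z_0-\Lambda)_+\|_{L^2}\le\Lambda/n$. Define the defect}
\[
\Upsilon=\int_0^t\big(|a-\tfrac mn+\tr VK|+|s-\tr(V-VKV)|\big)\dd\tau .
\]
\emph{Then $\sup_{\tau\le t}\mathsf e(\tau)\le C(\Lambda)\,(\mathsf e(0)+\Upsilon+1/n)$.}

\emph{Proof.} Equation \eqref{V} gives $0\preceq V\preceq V_{\max}:=(v+2t)e^{2\Lambda t}$. The process $z=\tr Z$ satisfies
\[
\dd z=(2\tr HZ-2\tr Z^2+2Tm/n)\,\dd\tau+\dd M ,
\]
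where $M$ is a local martingale with quadratic variation $8Tz\,\dd\tau/n^2$. After the usual localization this gives non-explosion and, for some $C_1=C_1(\Lambda)$,
\begin{equation}\label{mom}
\|(z_\tau-C_1)_+\|_{L^2}\le C/n,\qquad \int_0^t\EE\tr Z^2\,\dd\tau\le C .
\end{equation}

For a general matrix $V\succeq0$, set $R=(1+X^\top VX)^{-1}$, so that $\hK=XRX^\top$. Also set
\[
\hat a=\tr R=\tfrac mn-\tr V\hK,\qquad \hat s=\tr(V-V\hK V).
\]
Then $0\le\hat a\le m/n$ and $0\le\hat s\le\|V\|$. The function $f=\frac1n\log\det(1+X^\top VX)$ has gradient $\frac2nVXR$ and Laplacian $2n\hat a\hat s-2\chi$, where $\chi=\frac1n\|VXR\|_F^2$. Using $RX^\top VX=1-R$, the generator $\mathcal L$ of \eqref{sde} gives
\begin{equation}\label{HJ}
\mathcal Lf=\tr\hK(VH+HV+2)+2T\hat a\hat s-2z-\tfrac{2T}n\chi .
\end{equation}

Differentiate \eqref{HJ} with respect to $V$ in a symmetric direction $A$. The term $-2z$ drops out, and
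\begin{gather*}
\partial_Af=\tr A\hK,\qquad \partial_A\hK=-\hK A\hK,\\
\partial_A\hat a=-\tr AP_1,\qquad \partial_A\hat s=\tr AP_2,\\
\partial_A(VXR)=M_A:=(1-V\hK)AXR,
\end{gather*}
with $P_1=\hK-\hK V\hK$ and $P_2=(1-\hK V)(1-V\hK)$. Now let $V$ follow \eqref{V}, which adds $-\hK\dot V\hK$ to the drift of $\hK$. It\^o's formula gives
\begin{align}
\dd\tr A\hK={}&\tr A\big[B\hK+\hK B+2Ta\big]\dd\tau\notag\\
&+2T\tr A\big[(s-\hat s)P_1+(\hat a-a)P_2\big]\dd\tau\notag\\
&-\tfrac{2T}n\partial_A\chi\,\dd\tau+\tfrac2n\sqrt{\tfrac{2T}n}\,\Tr(M_A^\top\dd W).\label{ito}
\end{align}

We have $0\preceq P_1=XR^2X^\top\preceq Z$ and $P_2\succeq0$. Since $\hK V\hK\preceq Z$, also $\tr P_2\le1+Cz$. Finally $\|VXR\|\le\frac12\|V\|^{1/2}$. For $\|A\|\le C$ these bounds give
\begin{equation}\label{MA}
|\partial_A\chi|\le C(1+z),\qquad\|M_A\|_F^2\le Cn(z+\tr Z^2).
\end{equation}

Fix $\tau$ and $A$. At time $\sigma\le\tau$, use \eqref{ito} with the test matrix $J_\sigma AJ_\sigma$, where $J_\sigma=\exp\int_\sigma^\tau B$. Subtract the same computation for $K$. The terms in the first line of \eqref{ito} cancel. By \eqref{mom} and \eqref{MA}, the third line contributes $O(1/n)$ in $L^2$.

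The second line is at most $C(1+z)(|a-\hat a|+|s-\hat s|)$. The last factor is bounded, so by \eqref{mom} we may replace $z$ by $C_1$ at a cost $O(1/n)$. The $L^2$ norm of the last factor is at most $C\mathsf e(\sigma)$ plus the integrand of $\Upsilon$. Hence
\[
\mathsf e(\tau)\le C\Big(\mathsf e(0)+\Upsilon+\frac1n+\int_0^\tau\mathsf e(\sigma)\,\dd\sigma\Big),
\]
and Gronwall's lemma concludes. \hfill$\square$

\subsection{Tracking the error: Results 1 and 2}

\emph{Existence.} Take continuous $a\in[0,\psi]$ and $s\in[0,V_{\max}]$, and solve \eqref{V}--\eqref{K}. In the scalar system, use for this purpose the unique positive root $a_0$ of
\begin{equation}\label{a0}
a_0+\av{a_0V_0/(1+a_0V_0)}=\psi .
\end{equation}
For $\tau<t$ put $N=V^{1/2}KV^{1/2}$ and $\Gamma=V^{-1}+TaV$. Then
\begin{equation}\label{N}
\begin{aligned}
\dot N&=-\Gamma N-N\Gamma+2TaV,\\
\tfrac{\dd}{\dd\tau}(1-N)&=-\Gamma(1-N)-(1-N)\Gamma+2V^{-1}.
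\end{aligned}
\end{equation}
So the bounds $0\preceq N\preceq1$, which hold at $\tau=0$, persist.

Let $\tilde a,\tilde s$ be the right-hand sides of \eqref{as}. Then $\tilde a\le\psi$ and $0\le\tilde s\le V_{\max}$, and both are Lipschitz in $\tau$, uniformly in $(a,s)$. By Schauder's theorem, the continuous map $(a,s)\mapsto(\tilde a_+,\tilde s)$ has a fixed point. There $\tilde a(0)>0$ and, by \eqref{N}, $\dot{\tilde a}=2\tr K-2Ts\,\tilde a_+$. Thus $\tilde a$ stays positive and we have a solution, with
\begin{equation}\label{adot}
a>0,\qquad\dot a=2\tr K-2Tas .
\end{equation}
For the matrix system $\mathsf e(0)=\Upsilon=0$, so Lemma 1 gives the bound in Result 1.

\emph{Gaussian initialization.} Let the spectral law of a bounded sequence $H$ tend to $\rho$. Take a solution of the scalar system and put $K=k(H)$. Then $\Upsilon\to0$, and we claim that $\mathsf e(0)\to0$.

Work in an eigenbasis of $H$. For a set $I$ of rows, let $R^{(I)}$ be $R$ with these rows of $X_0$ removed. The principal block of $\hK_0$ indexed by $I$ is
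\begin{equation}\label{block}
\Theta(1+V_I\Theta)^{-1},\qquad\Theta=X_IR^{(I)}X_I^\top .
\end{equation}
For $I=\{i\}$ we have $\Theta=\hat a+O_{L^2}(n^{-1/2})$. So $\hat a$ solves \eqref{a0} up to $o_{L^2}(1)$. The left side of \eqref{a0} has derivative at least $1$, hence $\hat a\to a_0$ in $L^2$. The matrix $\EE\hK_0$ is diagonal, by symmetry under sign changes of rows. Therefore $\|\EE\hK_0-k_0(H)\|\to0$. The Gaussian Poincar\'e inequality and \eqref{MA} give $\operatorname{Var}(\tr A\hK_0)\le C/n^2$. This proves the claim, and Lemma 1 gives $\sup\mathsf e\to0$.

\emph{Uniqueness.} The matrix system is unchanged if $(H,X_0)$ is replaced by $(H\otimes I_j,X_0\otimes I_j)$. Letting $j\to\infty$ in Lemma 1, any solution satisfies
\[
a_\tau=\lim\EE\,\hat a(X_\tau,V_\tau),\qquad s_\tau=\lim\EE\,\hat s(X_\tau,V_\tau).
\]
The same holds for the scalar system, with Gaussian $X_0$ and the spectrum of $H$ in $\supp\rho$. The bounds on $P_1,P_2$ show that $\hat a,\hat s$ are Lipschitz in $V$ with constant $C(1+z)$. So two solutions satisfy $|a^1-a^2|+|s^1-s^2|\le C\|V^1-V^2\|$ at each time. They have the same $V_t$, so Gronwall's lemma applied backward to \eqref{V} shows that they coincide.

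\emph{The errors.} Condition on $X^*$ and $\xi$. Taking $A=Z^*$ and $v=0$ gives $\frac1d\Tr Z^*Z_t\to q_t$. A direct computation gives
\begin{equation}\label{third}
\mathcal L\tr Z^3\le C(1+\tr Z^3)-6\tr Z^4 ,
\end{equation}
so $\EE\tr Z_t^3$ is bounded. Moreover
\[
\Big|\tr Z^2-\frac{\tr Z-\tr Z(1+vZ)^{-1}}v\Big|\le v\tr Z^3 .
\]
Letting $n\to\infty$ and then $v\downarrow0$ shows that $p_t$ exists and that $\frac1d\Tr Z_t^2\to p_t$. Also $\frac1d\Tr Z^{*2}\to1+\phi$.

Finally, $\tr|\EE[Z_t|Y]-k_t^{(0)}(H)|\to0$. The inequality
\begin{equation}\label{interp}
(\tr M^2)^2\le\tr|M|\,\tr|M|^3
\end{equation}
turns this into convergence of the squared norm. \hfill$\square$

\subsection{Tracking the relaxation: Result 3}

In the matrix system, let $k$ be the diagonal of $K$ in an eigenbasis of $H$, and let $\av\cdot$ average over the $n$ indices. Both systems then have the same form. Put
\[
x=h-\alpha,\quad\nu=Vk,\quad\bar\nu=1-\nu,\quad w=V\bar\nu ,
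\]
so that $a=\psi-\av\nu$ and $s=\av w$. We have
\begin{equation}\label{spin}
\begin{aligned}
\dot\nu&=2Taw-2k,\\
\dot k&=2(h-Ts)k+2Ta(1-2\nu),\\
\dot w&=-2(h-Ts)w-2(1-2\nu).
\end{aligned}
\end{equation}
By \eqref{gap}, the differential equations have the stationary point
\begin{gather*}
Ta_*=\frac{\Delta^2}4,\quad Ts_*=\alpha,\quad V_*=\frac2{E-x},\quad B_*=-E,\\
k_*=\frac{\Delta^2}{4E},\quad \nu_*=\frac{E+x}{2E},\quad w_*=\frac1E .
\end{gather*}
We write $\delta$ for a deviation from this point, $\eta=\delta\nu$, and $\ell(\tau)=\min(\tau,t-\tau)$. The plan is to show that the solution is close to the stationary point at time $t/2$, and then to carry this to time $t$ with a conserved quantity.

\emph{Step 1: convexity.} By \eqref{N} and \eqref{adot}, $V$, $\nu$ and $\bar\nu$ are bounded below on compact subintervals of $(0,t)$. Define
\[
b=\sqrt{Ta},\qquad y=\sqrt{\nu\bar\nu},\qquad e^\theta=bV\sqrt{\bar\nu/\nu}.
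\]
Then $k=bye^{-\theta}$, $w=ye^\theta/b$, $\theta_*=0$ and $y_*=\Delta/2E$. Equations \eqref{V}, \eqref{adot} and \eqref{spin} give
\begin{equation}\label{ham}
\begin{aligned}
\dot\nu&=4by\sinh\theta,\\
\dot\theta&=-2h+\frac{2b(2\nu-1)}y\cosh\theta+\frac{2T}b\av{y\cosh\theta}.
\end{aligned}
\end{equation}
That is, $\dot\nu=\partial_\theta F$ and $\dot\theta=-\partial_\nu F$ for
\[
F(\theta,\nu)=2\av{h\nu}+4\big\langle\sqrt{T(\psi-\av\nu)\,\nu\bar\nu}\,\cosh\theta\big\rangle .
\]

The function $F$ is convex in $\theta$. It is concave in $\nu$, because the geometric mean of two nonnegative concave functions is concave. So $G=\av{\theta\eta}$ satisfies
\[
\dot G=\av{\theta\,\partial_\theta F}-\av{\eta\,\partial_\nu F}\ge F(\theta,\nu_*)-F(0,\nu).
\]
Next, $4by\le2Ta/E+2Ey^2$, with equality at the stationary point. Averaging, using \eqref{gap} and completing the square gives $F(0,\nu)\le F(0,\nu_*)-2\av{E\eta^2}$. Hence
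\begin{equation}\label{LL}
\dot G\ge\mathcal D:=\Delta^2\Big\langle\frac{\cosh\theta-1}E\Big\rangle+2\av{E\eta^2}.
\end{equation}

Since $|\eta|\le1$, we have $\mathcal D\ge cG^2$. As $G$ is finite on $(0,t)$, this forces $|G|\le C/\ell$, whatever the initial condition. We also have $\mathcal D\ge2\Delta|G|$. Integrating forward where $G>0$, and backward where $G<0$, gives $|G|\le Ce^{-2\Delta\ell}$ for $\ell\ge1$. By \eqref{LL}, with $\beta=\Delta$,
\begin{equation}\label{turn}
\int_{\tau-1}^{\tau+1}\mathcal D\le Ce^{-2\beta\ell(\tau)}\qquad(\ell(\tau)\ge2).
\end{equation}

\emph{Step 2: uniform bounds.} A prime denotes a second index. Define $U$ by
\begin{equation}\label{U}
-\dot U=V+V'+(B+B')U,\qquad U_t=0 .
\end{equation}
Then $(h-h')U=V-V'$, and the stationary value is $U_*=(V_*+V_*')/(E+E')$. We claim that if \eqref{turn} holds with $\Delta\le\beta\le\gamma$, then on $[0,t]$, uniformly in the indices,
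\begin{gather}
|\delta a|+|\delta V|+|\delta k|+|\delta U|\le C(1+\ell)^2e^{-\beta\ell},\label{sup}\\
\int_0^t|B+E|\,\dd\tau\le C.\label{BE}
\end{gather}

We have $|\delta a|\le C\sqrt{\mathcal D}$, and \eqref{ham} gives $|\dot a|\le C(\sqrt{\mathcal D}+\mathcal D)$. So $|\delta a|\le Ce^{-\beta\ell}$. In particular $a\ge a_*/2$ when $\ell\ge L$, for a constant $L$. On that range, $s=\av{ye^\theta}/b$ and $|\delta y|\le C|\eta|$ give $|\delta s|\le C(\sqrt{\mathcal D}+\mathcal D)$.

Let $h$ range over any fixed bounded set. Then $-\dot V\le2+CV$ everywhere, and $-\dot V\le2+CV-Ta_*V^2$ where $\ell\ge L$. So $V\le C$ on $[0,t]$, and therefore $s\le C$. Since $t\ge1$, \eqref{V} now gives $V_0\ge c$, whence $k_0\le C$. Also $\omega=|\delta a|+|\delta s|$ has integral at most $Ce^{-\beta\ell(\tau)}$ over $[\tau-1,\tau+1]\cap[0,t]$, for every $\tau$.

Subtracting the stationary equation from \eqref{V},
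\[
-\delta\dot V=-2(E+Ta_*\delta V)\,\delta V+O(\omega).
\]
Here $E+Ta_*\delta V\ge E-Ta_*V_*=1/V_*\ge c$. So $|\delta V|\le Ce^{-c\ell}$, which gives \eqref{BE} and $\int_0^t|\delta V|\le C$.

Since $2E\ge\gamma$ on $\supp\rho$, the propagators of the equations for $\delta V$, $\delta k$ and $\delta U$ are now at most $Ce^{-\gamma|\tau-\sigma|}$. Convolution with this kernel preserves the decay $e^{-\beta\ell}$, up to a factor $C(1+\ell)$. The source term is $O(\omega)$ for $\delta V$, and $O(\omega+|\delta V|+|\delta V'|)$ for $\delta k$ and $\delta U$. This proves \eqref{sup}.

\emph{Step 3: the sharp exponent.} By \eqref{sup} with $\beta=\Delta$, and after enlarging $L$, we have $|\theta|+|\eta|\le\varepsilon:=C(1+\ell)^2e^{-\Delta\ell}$ for $\ell\ge L$. The linearization of \eqref{ham} is $\dot\nu=\Delta^2\theta/E$ and
\[
\dot\theta=\frac4{\Delta^2}\Big[E^3\eta-Tx\av\eta-T\av{x\eta}+T^2\av\eta\av{1/E}\Big].
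\]
Let $\mathcal A\eta=h\eta-T\av\eta/E$. Then
\begin{align*}
\dot G={}&\Delta^2\av{\theta^2/E}+O\big(\varepsilon\av{\theta^2+\eta^2}\big)\\
&+\frac4{\Delta^2}\Big[\Delta^2\av{E\eta^2}+\av{E(\mathcal A\eta-\alpha\eta)^2}\Big].
\end{align*}
The operator $\mathcal A$ is self-adjoint for the weight $E$. It is a rank-one perturbation of multiplication by $h$, and its eigenvalues outside $\supp\rho$ are zeros of $D$. So its spectrum lies in $\Sigma$, and the second line is at least $\gamma^2\av{E\eta^2}/\Delta^2$. For $L$ large, it follows that
\[
\dot G\ge2\gamma(1-C\varepsilon)|G|\qquad(\ell\ge L).
\]
As $\int\varepsilon\,\dd\tau\le C$, we get $|G|\le Ce^{-2\gamma\ell}$. Thus \eqref{turn}, and with it \eqref{sup}, holds with $\beta=\gamma$.

\emph{Step 4: a conserved quantity.} Let $\Pi=k\bar\nu'-k'\bar\nu$ and
\begin{equation}
\mathcal I=h\nu+k+Taw-T\av{U\Pi}',
\end{equation}
where the average is over the primed index. From \eqref{spin},
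\[
\dot\Pi=(B+B')\Pi+(h-h')(k\bar\nu'+k'\bar\nu).
\]
With \eqref{U}, this shows that $U\Pi$ has derivative $2(wk'-kw')$. By \eqref{adot} and \eqref{spin}, $h\nu+k+Taw$ has derivative $2T(w\av k-ks)$. So $\mathcal I$ is constant in time. At $\tau=t$ we have $V=U=0$, and therefore $\mathcal I=k_t$.

To evaluate $\mathcal I$ near the stationary point, put $S=(1-2\nu,k,w)$ and $S\cdot S'=S_1S_1'+2(S_2S_3'+S_3S_2')$. Then
\begin{gather*}
S\cdot S=1,\qquad 2(h-h')U\Pi=1-S\cdot S',\\
S_*=(-x,\Delta^2/4,1)/E .
\end{gather*}
These identities give
\begin{align*}
h\nu_*+k_*+Ta_*w_*&=\frac{h+E}2+\frac{\alpha x}{2E},\\
U_*\Pi_*&=\frac x{2EE'}-\frac{E-E'}{2(h-h')E'} .
\end{align*}
The second formula extends to $h=h'$ by continuity. By \eqref{gap}, $\mathcal I_*=u(h)$.

We now show that the first variation of $\mathcal I$ vanishes. To first order $S_*\cdot\delta S=0$. Hence $S_*'\cdot\delta S=-2(h-h')\eta/E'$, and
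\[
\delta(U\Pi)=\eta/E'-\eta'/E\qquad(h\ne h').
\]
This also holds for $h=h'$, where $V=V'$, $\Pi=k-k'$ and $U_*=V_*/E$. Using $\delta a=-\av\eta$ and \eqref{gap}, to first order
\[
\delta\mathcal I=x\eta+\delta k+\tfrac{\Delta^2}4\delta w=\tfrac E2\,S_*\cdot\delta S=0 .
\]
Now $\mathcal I$ is a polynomial in $V,k,U$ and their averages. So $\mathcal I-\mathcal I_*$ is bounded by a constant times the square of the bound in \eqref{sup}. Taking $\tau=t/2$ gives $|k_t-u|\le Ct^4e^{-\gamma t}$.

In the matrix system, $K_t$ has the same off-diagonal part as $JK_0J$, where $J=\exp\int_0^tB$. Here $\|K_0\|\le\|V_0^{-1}\|\le C$, and $\|J\|^2\le Ce^{-\gamma t}$ by \eqref{BE}. \hfill$\square$

\subsection{Tracking the distance to equilibrium: Result 4}

\emph{The Gibbs mean.} By the stability shown in Sec.~\ref{sec:gap}, the gap equations for the empirical law of $H$ have solutions converging to $(\alpha,\Delta)$. The corresponding functions \eqref{u} converge locally uniformly.

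Start \eqref{sde} from the Gibbs law, under which $\EE\tr Z^3\le C$ by \eqref{third}. Apply Results 1 and 3 given $X_0$, on the event $\tr Z_0\le\Lambda$. Use the Cauchy--Schwarz inequality on its complement. By stationarity,
\[
\limsup_n\tr|Z_{\rm eq}-u(H)|\le Ct^4e^{-2\Delta t}+C/\Lambda .
\]
Let $t,\Lambda\to\infty$ and use \eqref{interp}. This proves the first claim.

\emph{The two bounds.} Now let $X_0$ be Gaussian and take $a,s$ from the scalar system. Apply Lemma 1 given $X_0$, with $K_0=\hK_0$. Then $\mathsf e(0)=0$. The defect tends to $0$ in probability, because $\hK_0-k_0(H)$ tends to $0$ against deterministic test matrices. By \eqref{third} and \eqref{interp}, we may therefore replace $\EE[Z_t|Y,X_0]-Z_{\rm eq}$ in $\mathsf d_n(t)$ by
\[
k_t(H)-u(H)+J\big(\hK_0-k_0(H)\big)J .
\]
We have $\|\hK_0-k_0(H)\|\le\|Z_0\|+\psi$, and $\tr J^4\to\av{J^4}\le Ce^{-2\gamma t}$. With Result 3, this gives the upper bound.

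For the lower bound, keep only the off-diagonal entries. Step 2 gives $V_0\le C$ uniformly in $t$, so $a_0\ge c$ by \eqref{a0}. By \eqref{block} with $I=\{i,j\}$,
\[
(\hK_0)_{ij}=\Theta_{ij}/\det(1+V_I\Theta).
\]
With probability tending to one, the denominator is at most $C$ and $\tr R^{(I)}\ge a_0/2$. Given such an $R^{(I)}$, the centered Gaussian bilinear form $\Theta_{ij}$ has variance $n^{-2}\Tr(R^{(I)})^2\ge c/n$. Its fourth moment is at most nine times its squared variance. The Paley--Zygmund inequality gives $\EE(\hK_0)_{ij}^2\ge c/n$. Hence $\liminf\mathsf d_n(t)^2\ge c\av{J^2}^2$. Finally $J^2\ge ce^{-2tE}$ on $\supp\rho_P$ by \eqref{BE}. \hfill$\square$

\subsection{Quantities $\alpha,\Delta$: Results 5 and 6}\label{sec:gap}

\emph{Uniqueness, stability and existence.} Equations \eqref{gap} describe the critical points of
\[
2\alpha\big(\psi-\Delta^2/4T\big)+\av{h-\alpha+E}.
\]
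Its second derivative is positive in $\alpha$ and negative in $\Delta^2$. So a critical point is unique and nondegenerate. In particular it persists under small changes of $\psi$ and weak perturbations of $\rho$ with bounded support.

For $4T(\psi-1)_+<\Delta^2<4T\psi$, the second equation in \eqref{gap} has a unique solution $\alpha(\Delta)$, which is continuous. At the upper end of this range $\alpha\to+\infty$, so $\alpha>T\av{1/E}$. The opposite inequality holds at the lower end in two cases.
\begin{itemize}
\item If $\psi>1$, then $\alpha\to-\infty$.
\item If $\rho$ has a positive continuous density near a point $h_F$ with $\rho((h_F,\infty))=\psi$, then $\alpha\to h_F$ and $\av{1/E}\to\infty$.
\end{itemize}
In both cases a solution exists. The discriminant of the cubic \eqref{cubic} is a quartic in $z$ with positive leading coefficient. So the density of $\rho_P$ is positive on at most two intervals. Only $\psi=1$ and the mass of the upper interval can be exceptions.

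\emph{Proof of Result 5.} Here \eqref{cubic} reads
\[
\mathsf p(g):=Tg^3-(z+2T)g^2+(z+T+1-\phi)g-1=0 .
\]
We have $\zeta'=T-\vartheta$ with $\vartheta(g)=g^{-2}-\phi(g-1)^{-2}$. On $(1,\infty)$, $\vartheta$ is negative if $\phi\ge1$. If $\phi<1$, its maximum there is $1/\lambda_c$, attained at $g_c=1/(1-\kappa)$. So for $\lambda<\lambda_c$, $\zeta$ increases from $-\infty$ to $+\infty$ on $(1,\infty)$.

There is one simple critical point in $(-\infty,0)$, a maximum with value $h_-$. There is one in $(0,1)$, a minimum with value $h_+$. As $\zeta$ has degree three, $h_-<h_+$. For real $z$, the cubic has non-real roots exactly when $z\in(h_-,h_+)$, and they are simple. So $\supp\rho_P=[h_-,h_+]$, and $g(h+i0)$ is non-real inside this interval.

The other two critical points are non-real and conjugate. Their values $\alpha\pm i\Delta$ are not real, since a cubic cannot have two double roots. The discriminant of $\mathsf p$ is monic in $z$, so it equals $(z-h_-)(z-h_+)E(z)^2$.

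Let $g=g(z)$ and let $g_2,g_3$ be the other roots. Outside the support $\mathsf p'(g)\neq0$, as one sees by differentiating $\zeta(g(z))=z$. So
\[
\tilde D(z)=\sqrt{(z-h_-)(z-h_+)}\big/\mathsf p'(g)
\]
is analytic and nonzero there, and it tends to $1$ at infinity. Factoring the discriminant and using \eqref{cubic},
\begin{align}
E^2\tilde D^2&=T^2(g_2-g_3)^2=(z+2T-Tg)^2-4T/g\notag\\
&=z^2+4T\phi-2T+O(1/z).\label{exp}
\end{align}
In particular $\tilde D$ is bounded near the support.

At $z=h+i0$ inside the support, $\operatorname{Im}g<0$, $g_2=\bar g$, and $g_3$ is real. From $\mathsf p'(g)=T(g-\bar g)(g-g_3)$, we see that $\tilde D$ is a positive multiple of $g_3-\bar g$. So $E\tilde D=T(g_3-\bar g)$ and $\operatorname{Im}\tilde D=T\operatorname{Im}g/E$. By Cauchy's formula, $\tilde D$ is the function $D$ of \eqref{D}. At infinity,
\[
ED=z+T\av{1/E}-\alpha+\frac{\Delta^2/2+T\av{x/E}}z+O(z^{-2}).
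\]
Comparison with \eqref{exp} gives both equations \eqref{gap}. Since $D$ has no zeros off the support, $\Sigma=\supp\rho_P$ and the rate is exact. Inside the support, \eqref{u} reads $2u=h+E\operatorname{Re}D-T\operatorname{Re}g$. With $Tg_3=h+2T-2T\operatorname{Re}g$, this is the formula for $u$ stated after Result 5.

Now let $\phi<1$ and $\epsilon=1/\lambda-1/\lambda_c\downarrow0$. Near $g_c$,
\[
\zeta'(g)=\epsilon+c_\kappa(g-g_c)^2+O((g-g_c)^3),
\]
with $c_\kappa=3(1-\kappa)^5/\kappa$. The critical points are $g_c\pm i\sqrt{\epsilon/c_\kappa}+O(\epsilon)$, so $\Delta\sim\frac23c_\kappa^{-1/2}\epsilon^{3/2}$. At $\epsilon=0$, the value $\zeta(g_c)$ has the triple preimage $g_c>1$. It therefore lies in $(h_-,h_+)$, since every other real value has a preimage outside $(1,\infty)$. So $\alpha\in\supp\rho_P$ for small $\epsilon$, and $\gamma=2\Delta$. This is \eqref{crit}. \hfill$\square$

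\emph{Proof of Result 6.} By \eqref{gap}, $\Delta^2\le4T\psi\to0$ and $0<\alpha\le T/\Delta$.

Suppose $\psi>\psi_c$. Since $\alpha>0$, we have $\limsup\av{\nu_*}\le\psi_c$, so $\Delta^2\ge cT$. Hence $\alpha\to0$ and $\Delta^2/4T\to\psi-\psi_c$.

Suppose $\psi<\psi_c$. Since $\av{\nu_*}<\psi$, we have $\liminf\alpha\ge h_F>0$. Then $\Delta=O(T)$, so $\av{\nu_*}\to\psi$ and $\alpha\to h_F$. The first equation in \eqref{gap} becomes
\[
h_F+o(1)=T\,\big(2\rho_P(h_F)+o(1)\big)\log(1/\Delta).
\]
In both cases $\alpha\in\supp\rho_P$ for small $T$, so the exact rate is $2\Delta$. \hfill$\square$

\section{Conclusion}

Thermal noise preserves the solvability of extensive-rank gradient flow, once the Riccati equation is run backward on an auxiliary matrix. Results 1 and 2 hold at every temperature, rank and signal-to-noise ratio. The relaxation rates require a solution of \eqref{gap}. We have not treated the case where the rank exactly fills the spectrum above a gap and $\Delta$ vanishes, and in particular Result 5 says nothing for $\lambda\ge\lambda_c$. Our rates concern the mean of the estimator, with $n\to\infty$ taken first, and are not mixing times in total variation. The characteristic equations remain valid in the untreated regime, and their long-time analysis there is the natural next step.

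\end{document}
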